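# Minimaxity under spike and slab priors with gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maruyama and Matsuda (2023) gave sufficient conditions for Bayes estimators of a $p$-variate normal mean to be minimax under U-shaped priors on the shrinkage coefficient. We ask how much of the U can be removed. For a fixed prior, continuous or discrete, under a mild regularity condition, the answer in high dimensions is governed by two constants. The Bayes estimator is minimax for all large $p$ if every gap in the support has endpoint ratio below $4.9215\ldots$ and the limiting gap ratio at zero is below $3.9760\ldots$. If either bound is exceeded, it is non-minimax for all large $p$. We also give a purely discrete proper prior that yields minimaxity for every $p\ge5$, and a proper prior that yields minimaxity for $50\le p\le100$ but for no $p\ge200$.

**MSC:** Primary 62C20. **Keywords:** minimaxity, shrinkage, spike and slab prior, discrete scale mixture.

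## 1. Introduction

We study the estimation of $\beta\in\mathbb R^p$ in the model
$$
y\mid\beta\sim N_p(\beta,I_p),\qquad \beta\mid\kappa\sim N_p\Bigl(0,\frac{1-\kappa}{\kappa}I_p\Bigr),\qquad \kappa\sim\pi .
$$
Here $\pi$ is a possibly infinite measure on $(0,1]$, and $\kappa=1$ means $\beta=0$. The (generalized) Bayes estimator is $\hat\beta=(1-E[\kappa\mid y])y$. It is minimax exactly when $R_p(\beta)=E\|\hat\beta-\beta\|^2\le p$ for all $\beta$.

Polson and Scott (2012) recommended the half-Cauchy prior on $\lambda=\sqrt{(1-\kappa)/\kappa}$, which gives $\kappa$ a density proportional to $\kappa^{-1/2}(1-\kappa)^{-1/2}$. Maruyama and Matsuda (2023) treated the U-shaped densities
$$
\kappa^{a-1}(1-\kappa)^{b-1}h(\kappa),\tag{1.1}
$$
with $h$ slowly varying at zero, and viewed them as continuous spike and slab priors. In (1.1) the spike and the slab are joined by a valley of positive density. Does minimaxity need the valley? If not, how far apart can the spike and the slab be?

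Earlier work does not answer this. The conditions of Strawderman (1971), Fourdrinier, Strawderman and Wells (1998, 2025) and Maruyama (1998) concern mixing densities. They all imply Stein's (1981) sufficient condition that the square root of the marginal density be superharmonic. The same is true of the condition of Maruyama and Matsuda (2023), which requires $b\ge(p+2a+2)/(3p/2+a)$, a bound tending to $2/3$. Maruyama and Matsuda (2024) verified Stein's condition for further beta priors, including the half-Cauchy prior with $p\ge7$. Gao and You (2026) computed limits of the risk as $p\to\infty$ in several signal regimes, but did not study minimaxity.

In this paper $\pi$ does not depend on $p$ and need not have a density. Write $\Pi_\rho(x)=\pi([x/\rho,x])$. We assume the following.

**A.1** [near $\kappa=0$] There are $\rho>1$, $x_0\in(0,1]$ and $C<\infty$ such that
$$
0<\Pi_\rho(x')\le C\,\Pi_\rho(x)\quad\text{whenever } x,x'\le x_0\text{ and }1/2\le x'/x\le2 .
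$$
Any such $\rho$ is called a *mesh* of $\pi$.

**A.2** [away from $\kappa=0$] $\pi([\epsilon,1])<\infty$ for every $\epsilon>0$.

Assumption A.1 is O-regular variation of $\Pi_\rho$ (Bingham, Goldie and Teugels, 1987). It holds for (1.1) and for geometric grids with geometric weights.

A *gap* of a measure on $(0,\infty)$ is a null interval $(\kappa_1,\kappa_2)$, with $0<\kappa_1<\kappa_2$, whose endpoints lie in the support. Its *ratio* is $\kappa_2/\kappa_1$. Define
$$
G=\sup\{\text{ratios of the gaps of }\pi\},\qquad G_0=\inf\{\text{meshes of }\pi\},
$$
with $G=1$ if there is no gap. The index $G_0$ measures the gaps that persist as $\kappa\to0$, counting intervals of relatively negligible mass as gaps.

Let $\rho_M=4.9215\ldots$ and $\rho_S=3.9760\ldots$ be the roots in $(1,\infty)$ of
$$
\rho_M\log\rho_M=2(\rho_M-1),\qquad (1+\rho_S-\sqrt{2\rho_S})\log\rho_S=\rho_S-1 .\tag{1.2}
$$
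We prove that $\hat\beta$ is minimax for all large $p$ if $G<\rho_M$ and $G_0<\rho_S$. It is non-minimax for all large $p$ if $G>\rho_M$ or $G_0>\rho_S$. When $G_0<\rho_S<G<\rho_M$, minimaxity holds although Stein's condition fails.

Section 2 collects properties of the prior and the posterior, and Section 3 proves the main theorem. Section 4 applies it to U-shaped priors with and without a valley, and treats geometric grids in explicit dimensions.

## 2. Properties of the prior and the posterior

Throughout, $n=p/2$ and $D(v)=v-1-\log v$. The marginal density is
$$
m(y)=(2\pi)^{-n}\int\kappa^{n}e^{-\kappa\|y\|^2/2}\,\pi(d\kappa).
$$
For a measure $\nu$ on $(0,\infty)$ and $t>0$, let $E^\nu_{p,t}$ denote expectation under the probability measure proportional to $e^{-nD(t\kappa)}\nu(d\kappa)$, and put $V=t\kappa$. We omit the superscript when $\nu=\pi$. Then $E_{p,t}$ is the posterior expectation given $\|y\|^2/p=t$.

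Fix a mesh $\rho$. For $t\ge1/x_0$, define the rescaled prior
$$
\pi_t(B)=\frac{\pi\{\kappa:t\kappa\in B\}}{\Pi_\rho(1/t)} .
$$
The posterior law of $V$ is proportional to $e^{-nD(v)}\pi_t(dv)$.

**Lemma 2.1.** *There is $n_0>0$ such that the following hold with $g(v)=\min(v,1/v)^{n_0}$.*

1. *$\sup_{t\ge1/x_0}\int g\,d\pi_t<\infty$. In particular $\int g\,d\pi<\infty$, and $m$ is finite for $n\ge n_0$.*
2. *$\liminf_{t\to\infty}\pi_t([w/\rho,w])>0$ for every $w>0$.*

*Proof.* Iterating A.1 gives $\Pi_\rho(x')\le C^{1+|\log_2(x'/x)|}\Pi_\rho(x)$ for $x,x'\le x_0$. For $x'>x_0$, A.2 bounds $\Pi_\rho(x')$ by a constant multiple of $\Pi_\rho(x_0)$. Hence, with $K=\log_2C$,
$$
\Pi_\rho(wx)\le C'\max(w,1/w)^K\,\Pi_\rho(x)\qquad(x\le x_0,\ w>0).\tag{2.1}
$$
Note that $\pi_t([w/\rho,w])=\Pi_\rho(w/t)/\Pi_\rho(1/t)$.

[Part 1] Take $n_0=K+1$ and sum over the intervals $[\rho^{j-1},\rho^j]$, $j\in\mathbb Z$, using (2.1).

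[Part 2] Once $w/t\le x_0$, apply (2.1) with $w/t$ and $1/w$ in place of $x$ and $w$. ∎

Let $\mathcal M$ be the set of nonzero measures $\nu$ on $(0,\infty)$ with $\int g\,d\nu<\infty$. Let $N(t)$ be the set of minimizers of $D(t\kappa)$ over the support of $\nu$. It has one or two points. The next lemma is a version of the concentration of a posterior on the Kullback–Leibler minimizers (Berk, 1966).

**Lemma 2.2.** *Let $\nu\in\mathcal M$ and $t>0$. Then $E^\nu_{p,t'}[\operatorname{dist}(\kappa,N(t))^2]\to0$ as $p\to\infty$ and $t'\to t$.*

*Proof.* Let $d$ be the minimum value and $U$ any open neighborhood of $N(t)$. The function $D$ is continuous and tends to infinity at $0$ and $\infty$. Hence there are $\epsilon>0$ and an open set $U'$ meeting $N(t)$ such that, for all $t'$ near $t$,
$$
D(t'\kappa)\ge d+2\epsilon\ \text{ on }\operatorname{supp}\nu\setminus U,\qquad D(t'\kappa)\le d+\epsilon\ \text{ on }U'.
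$$
For these $t'$, the function $(1+\kappa^2)e^{-n_0D(t'\kappa)}$ is at most a constant times $g(\kappa)$. Since $\nu(U')>0$,
$$
E^\nu_{p,t'}[1+\kappa^2;\ \kappa\notin U]=O\bigl(e^{-(n-n_0)(d+2\epsilon)+n(d+\epsilon)}\bigr)\to0 .\qquad∎
$$

To locate $N(t)$, put
$$
\ell(\rho)=\frac{\log\rho}{\rho-1},\qquad u(\rho)=\rho\,\ell(\rho),\qquad \ell(1)=u(1)=1 .
$$
As $\rho$ increases, $\ell$ decreases strictly to $0$ and $u$ increases strictly to $\infty$. Since $u-\ell=\log\rho$, we have $D(\ell)=D(u)$. Thus $[\ell,u]=\{v:D(v)\le D(u)\}$.

If $(\kappa_1,\kappa_2)$ is a gap of ratio $\rho$, then $D(t\kappa_2)-D(t\kappa_1)=(1-1/\rho)\{t\kappa_2-u(\rho)\}$. So, when $t\kappa_1<1<t\kappa_2$,
$$
N(t)=\begin{cases}\{\kappa_2\},&t\kappa_2<u(\rho),\\ \{\kappa_1,\kappa_2\},&t\kappa_2=u(\rho),\\ \{\kappa_1\},&t\kappa_2>u(\rho).\end{cases}\tag{2.2}
$$
The support of $\pi$ accumulates at zero. For $\nu=\pi$, a minimizer $\kappa$ with $t\kappa>1$ is therefore the right endpoint of a gap containing $1/t$. By (2.2),
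$$
t\kappa\le u(G)\quad\text{for all }\kappa\in N(t).\tag{2.3}
$$

## 3. Minimaxity

**Theorem 3.1.** *Assume A.1 and A.2.*

1. *If $G<\rho_M$ and $G_0<\rho_S$, then $\hat\beta$ is minimax for all sufficiently large $p$.*
2. *If $G>\rho_M$, then $\liminf_{p\to\infty}\sup_\beta R_p(\beta)/p>1$.*
3. *If $G_0>\rho_S$, then $\hat\beta$ is non-minimax for all sufficiently large $p$.*
4. *If $G>\rho_S$, then $\sqrt m$ fails to be superharmonic for all sufficiently large $p$.*

The proof uses a variational form of Stein's unbiased risk estimate. Let $T=\|Y\|^2/p$ and $\tau=E[T]=1+\|\beta\|^2/p$, so that $\operatorname{Var}(T)\le4\tau/p$. Since $\nabla E[\kappa\mid y]=-\operatorname{Var}(\kappa\mid y)\,y$, the identity of Stein (1981) gives
$$
\frac{R_p(\beta)}p-1=E\Bigl[\frac{S_p(T)}T\Bigr],\tag{3.1}
$$
where $S_p=S_p^\pi$ and
$$
S^\nu_p(t)=2E^\nu_{p,t}[V^2]-(E^\nu_{p,t}[V])^2-2E^\nu_{p,t}[V].
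$$
Here $pS_p(t)/t=4\Delta\sqrt m/\sqrt m$, so Stein's condition is $S_p\le0$. We write
$$
S^\nu_p(t)=\min_{c\in\mathbb R}E^\nu_{p,t}[Q_c(V)],\qquad Q_c(v)=(v-c)^2+v(v-2).\tag{3.2}
$$
The minimum is attained at $c=E^\nu_{p,t}[V]$. From $Q_c\ge-1$ and $0<\kappa\le1$ we get
$$
-\min(2,1/t)\le S_p(t)/t\le t.\tag{3.3}
$$

For $\ell=\ell(\rho)$, $u=u(\rho)$ and $c(\rho)=\ell+u-1$, expansion gives
$$
Q_{c(\rho)}(v)=2(v-\ell)(v-u)+H(\rho),\tag{3.4}
$$
where
$$
H(\rho)=c(\rho)^2-2\ell u=(1-\ell)^2+(u-1)^2-1 .
$$
The function $H$ increases strictly from $-1$ to $\infty$. The equations (1.2) say that $u(\rho_M)=2$ and $H(\rho_S)=0$. In particular, their roots are unique and $\rho_S<\rho_M$.

**Lemma 3.1.** *If $\nu\in\mathcal M$ has a gap of ratio $\rho>\rho_S$, then $\sup_tS_p^\nu(t)>0$ for all large $p$.*

*Proof.* Let the gap be $(\kappa_1,\kappa_2)$, and put $t_0=u/\kappa_2$ and $c=c(\rho)$. Then $t_0\kappa_1=\ell<c<u=t_0\kappa_2$. For small $\delta>0$, Lemma 2.2 and (2.2) give
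$$
E^\nu_{p,t_0-\delta}[V]\to(t_0-\delta)\kappa_2>c,\qquad E^\nu_{p,t_0+\delta}[V]\to(t_0+\delta)\kappa_1<c .
$$
By continuity in $t$, there are $t_p\to t_0$ with $E^\nu_{p,t_p}[V]=c$ for all large $p$. Lemma 2.2 at $t_0$ gives $E^\nu_{p,t_p}[(V-\ell)(V-u)]\to0$. By (3.2) and (3.4), $S_p^\nu(t_p)\to H(\rho)>0$. ∎

The second lemma uses the familiar principle that the unbiased risk estimate determines the sign of $R_p(\beta)-p$ far from the origin. Compare the notion of tail minimaxity in Berger (1976).

**Lemma 3.2.** *Fix $p$ such that $m$ is finite. Suppose there are $\eta>0$, $\delta\in(0,1)$ and $\tau_k\to\infty$ with $S_p(t)\ge\eta$ whenever $|t/\tau_k-1|\le\delta$. Then $\hat\beta$ is not minimax.*

*Proof.* Choose $\beta_k$ with $E[T]=\tau_k$, and let $B_k=\{|T/\tau_k-1|\le\delta\}$. By (3.1) and (3.3),
$$
\tau_k\Bigl(\frac{R_p(\beta_k)}p-1\Bigr)\ge\frac{\eta}{1+\delta}P(B_k)-4P(B_k^c)-2\tau_kP(T<\tau_k/4).
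$$
Chebyshev's inequality gives $P(B_k)\to1$. The event $T<\tau_k/4$ forces $\|Y-\beta_k\|\ge\sqrt p\,(\sqrt{\tau_k-1}-\sqrt{\tau_k}/2)$, so its probability is exponentially small in $\tau_k$. The right side therefore tends to $\eta/(1+\delta)>0$. ∎

*Proof of Theorem 3.1.*

[Part 1, large $\tau$] Choose a mesh $\rho$ and a number $\rho'$ with $\rho<\rho'<\rho_S$. Let
$$
I=[\ell(\rho),u(\rho)],\qquad I'=[\ell(\rho'),u(\rho')],\qquad d=D(u(\rho))<d'=D(u(\rho')).
$$
By Part 2 of Lemma 2.1, there is $t_1\ge1/x_0$ with $\inf_{t\ge t_1}\pi_t(I)>0$. We have $D\le d$ on $I$ and $D\ge d'$ off $I'$. Part 1 of that lemma then gives
$$
\sup_{t\ge t_1}E_{p,t}[1+V^2;\ V\notin I']=O\bigl(e^{-(n-n_0)d'+nd}\bigr)\to0 .
$$
By (3.4), $Q_{c(\rho')}\le H(\rho')<0$ on $I'$. Put $\eta=-H(\rho')/2$. For large $p$, (3.2) now gives $S_p(t)\le-\eta$ for all $t\ge t_1$.

Let $\tau\ge2t_1$ and $p\ge16$. Chebyshev's inequality gives $P(T<t_1)\le16/(p\tau)\le1/2$. The Cauchy–Schwarz inequality gives
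$$
E[1/T;\ T\ge t_1]\ge P(T\ge t_1)^2/\tau\ge1/(4\tau).
$$
By (3.1) and (3.3),
$$
\frac{R_p(\beta)}p-1\le\frac1\tau\Bigl(-\frac\eta4+\frac{16t_1}p\Bigr).
$$
For large $p$ this is negative for all $\tau\ge2t_1$ simultaneously.

[Part 1, bounded $\tau$] Here $S_p$ may be positive, so we work with the loss itself. With $\bar\kappa=E[\kappa\mid Y]\in[0,1]$,
$$
\frac{R_p(\beta)}p-1=E\Bigl[\bar\kappa^2T-2\bar\kappa\,\frac{Y^\top(Y-\beta)}p\Bigr].
$$
The variable $Y^\top(Y-\beta)/p$ has mean $1$ and variance $(\tau+1)/p$. Take any sequence $p\to\infty$, with means $\beta_p$, along which $\tau\to\tau_*<\infty$. Then $T\to\tau_*$ in $L^2$, and
$$
\frac{R_p(\beta_p)}p-1=E[\bar\kappa(\tau_*\bar\kappa-2)]+o(1).\tag{3.5}
$$
By Lemma 2.2, the distance from $\bar\kappa$ to the convex hull of $N(\tau_*)$ tends to zero in probability. Since $u(G)<2$, (2.3) shows that this hull is a compact subset of $(0,2/\tau_*)$. Hence the upper limit of (3.5) is negative.

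By compactness of $[1,2t_1]$, only finitely many $p$ can admit a $\beta$ with $\tau\le2t_1$ and $R_p(\beta)\ge p$. This proves Part 1.

[Part 2] Take a gap $(\kappa_1,\kappa_2)$ of ratio $\rho>\rho_M$, and choose $\tau_*$ with $2<\tau_*\kappa_2<u(\rho)$. Then $\tau_*>1$ and $\tau_*\kappa_1<1$, so $N(\tau_*)=\{\kappa_2\}$ by (2.2). For $\|\beta_p\|^2=p(\tau_*-1)$, the expression (3.5) tends to $\kappa_2(\tau_*\kappa_2-2)>0$.

[Part 3] Fix a mesh $\rho$ and a number $\gamma$ with $\rho_S<\gamma<G_0\le\rho$. If $\Pi_\gamma/\Pi_\rho$ were bounded away from zero near the origin, then $\gamma$ would be a mesh, because $\Pi_\gamma\le\Pi_\rho$. Hence there are $t_k\to\infty$ with $\pi_{t_k}([1/\gamma,1])\to0$.

By Lemma 2.1, we may pass to a subsequence along which $\pi_{t_k}$ converges vaguely on $(0,\infty)$ to a measure $\nu$. This limit satisfies
$$
\int g\,d\nu<\infty,\qquad \nu([w/\rho,w])>0\ \text{ for all }w>0,\qquad \nu((1/\gamma,1))=0 .
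$$
Thus $\nu\in\mathcal M$ has a gap of ratio at least $\gamma$. By Lemma 3.1, for each large $p>2n_0$ there is $s_0$ with $S^\nu_p(s_0)>0$. Fix such a $p$.

For $j=0,1,2$, the function $v^je^{-nD(sv)}/g(v)$ is continuous in $(s,v)$. It tends to zero as $v\to0$ or $v\to\infty$, uniformly for $s$ near $s_0$. Vague convergence and Part 1 of Lemma 2.1 therefore give
$$
\int v^je^{-nD(sv)}\pi_{t_k}(dv)\to\int v^je^{-nD(sv)}\nu(dv)
$$
uniformly for $s$ near $s_0$. Hence $S_p(t_ks)=S_p^{\pi_{t_k}}(s)\to S_p^\nu(s)$ uniformly there. Since $S_p^\nu$ is continuous, Lemma 3.2 applies with $\tau_k=t_ks_0$.

[Part 4] Apply Lemma 3.1 to $\nu=\pi$. ∎

The two constants have a simple informal explanation. The posterior crosses a gap while $T$ changes by a relative amount of order $1/p$. The relative standard deviation of $T$ is of order $(p\tau)^{-1/2}$. At a fixed gap, $T$ rarely falls inside the crossing, and only the overshrinkage $t\kappa_2>2$ matters. At gaps with $\tau\gg p$, the whole distribution of $T$ fits inside the crossing, and Stein's condition becomes necessary.

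## 4. Choices of $\pi$

### 4.1 U-shaped priors with and without a valley

**Corollary 4.1.** *Let $\pi$ have the density (1.1), plus a point mass of any finite size at $\kappa=1$. Suppose $a\in\mathbb R$, $b>0$, and $h$ is positive and continuous on $(0,1]$ and slowly varying at zero. Then $\hat\beta$ is minimax for all large $p$.*

*Proof.* The uniform convergence theorem for slowly varying functions gives $\Pi_\rho(x)\sim x^ah(x)\int_{1/\rho}^1v^{a-1}dv$ as $x\to0$. So every $\rho>1$ is a mesh, and $G=G_0=1$. ∎

Thus no fixed sharpness of the spike or depth of the valley prevents minimaxity in high dimensions. We next empty the valley.

**Corollary 4.2.** *Draw $\lambda$ from the half-Cauchy distribution, and replace it by $0$ if $\lambda<\lambda_0$. The following hold for all large $p$.*

1. *If $\lambda_0<\sqrt{\rho_M-1}=1.980\ldots$, the Bayes estimator is minimax.*
2. *If $\lambda_0>\sqrt{\rho_M-1}$, it is not minimax.*
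3. *If $\lambda_0>\sqrt{\rho_S-1}=1.725\ldots$, then $\sqrt m$ is not superharmonic.*

*Proof.* Here $G=1+\lambda_0^2$ and $G_0=1$. ∎

For example, $\lambda_0=1.9$ gives, for large $p$, a proper Bayes minimax estimator whose unbiased risk estimate exceeds $p$ on an open set.

### 4.2 Geometric grids

For $\rho>1$ and $a\ge0$, let
$$
\pi=\sum_{j=0}^\infty\rho^{-aj}\,\delta_{\rho^{-j}}.\tag{4.1}
$$
This is a discrete analogue of Strawderman's density $\kappa^{a-1}$, and it is proper if $a>0$. We have $G=G_0=\rho$, so the critical grid ratio in Theorem 3.1 is $\rho_S$. For these priors more can be said.

**Theorem 4.1.** *Let $\pi$ be given by (4.1).*

1. *If $\rho=2$ and $0\le a\le1/3$, then $\hat\beta$ is minimax for every $p\ge5$.*
2. *If $\rho=4$ and $0\le a\le1/20$, then $\hat\beta$ is minimax for $50\le p\le100$ and non-minimax for every $p\ge200$.*
3. *Let $\rho=\rho_S$ and $a_S=\log_\rho\{(u(\rho)-1)/(1-\ell(\rho))\}\approx0.329$. Then $\hat\beta$ is minimax for all large $p$ if $a<a_S$, and non-minimax for all large $p$ if $a>a_S$.*

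Spherically symmetric proper Bayes minimax estimators do not exist for $p\le4$ (Strawderman, 1972). So Part 1 covers every possible dimension with a single discrete proper prior. Part 2 shows that a fixed proper prior can lose minimaxity as the dimension grows. Part 3 shows that $G$ and $G_0$ alone cannot decide the case $G_0=\rho_S$.

Let $S_p^\circ$ denote $S_p^\nu$ for the two-sided grid, in which the sum (4.1) runs over all $j\in\mathbb Z$.

**Lemma 4.1.** *Let $\rho\ge2$. The estimator under (4.1) is minimax in dimension $p$ if and only if $S_p^\circ(t)\le0$ for all $t>0$.*

*Proof.* As $k\to\infty$, $S_p(\rho^kt)\to S^\circ_p(t)$ locally uniformly in $t$. Lemma 3.2 gives necessity.

Conversely, suppose $S_p^\circ\le0$. If $t\le1$, then $V\le1$ under (4.1), and $S_p(t)\le E_{p,t}[Q_0(V)]=2E_{p,t}[V(V-1)]\le0$. If $t>1$, choose $c$ such that $Q_c(V)$ has nonpositive expectation under the two-sided grid. The atoms with $j<0$ have $V>2$, where $Q_c>0$. Deleting them leaves the expectation nonpositive, so $S_p(t)\le0$ by (3.2). ∎

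*Proof of Theorem 4.1.*

[Part 1] In this part let $\ell=\ell(\rho_S)\approx0.4638$, $u=u(\rho_S)\approx1.8441$ and $q(v)=(v-\ell)(v-u)$. By (3.2), (3.4) and Lemma 4.1, it suffices to show that for all $t>0$,
$$
\sum_{j\in\mathbb Z}q(v_j)\,v_j^a\,e^{-n\{D(v_j)-D(u)\}}\le0,\qquad v_j=2^jt.\tag{4.2}
$$
Since $q(v)$ has the sign of $D(v)-D(u)$, every term is nonincreasing in $n$. So we need only treat $n=5/2$.

Put $s=n+a\in[5/2,17/6]$. For $\operatorname{Re}z>0$,
$$
\int_0^\infty q(v)v^{z-1}e^{-nv}dv=n^{-z}\Gamma(z)F(z),\qquad F(z)=\frac{z(z+1)}{n^2}-\frac{(\ell+u)z}n+\ell u .
$$
Apply Poisson summation to the Schwartz function $x\mapsto q(e^x)\exp(sx-ne^x)$. It shows that the sum in (4.2) is at most a positive multiple of
$$
F(s)+2\sum_{k\ge1}|F(s+ik\omega)|\,\frac{|\Gamma(s+ik\omega)|}{\Gamma(s)},\qquad\omega=\frac{2\pi}{\log2}=9.0647\ldots\tag{4.3}
$$
The quadratic $F$ is convex, with $F(5/2)<-0.05$ and $F(17/6)<-0.02$. Hence $F(s)<-0.02$. Also $|F(s+ik\omega)|\le25k^2$.

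The product formula $|\Gamma(s+ix)/\Gamma(s)|^2=\prod_{j\ge0}\{1+x^2/(s+j)^2\}^{-1}$ shows that the gamma ratio in (4.3) increases with $s$. It is thus at most its value at $s=3$, which is
$$
\frac12\Bigl\{\frac{(4+k^2\omega^2)(1+k^2\omega^2)\,\pi k\omega}{\sinh(\pi k\omega)}\Bigr\}^{1/2}\le2.2\times10^{-4}\,k^{5/2}e^{-14(k-1)} .
$$
The second term of (4.3) is therefore below $0.012$, and (4.2) follows.

[Reduction to two atoms] Under the two-sided grid, $V$ takes the values $\rho^jv$, $j\in\mathbb Z$, with weights proportional to $V^{n+a}e^{-nV}$. As $t$ varies, $v$ may be taken to range over $[1/\rho,1]$. Let $A$ be the event $V\in\{v,\rho v\}$, and write $E[V\mid A]=v\mu$ with $1<\mu<\rho$. The odds $r$ of $\rho v$ against $v$ satisfy
$$
r=\frac{\mu-1}{\rho-\mu}=\rho^{n+a}e^{-n(\rho-1)v},\qquad\text{so that}\qquad v=\ell(\rho)\Bigl(1+\frac{a-\log_\rho r}n\Bigr).\tag{4.4}
$$
Since $E[V^2\mid A]=v^2\{(1+\rho)\mu-\rho\}$,
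$$
S_A:=\min_cE[Q_c(V)\mid A]=v\mu\,\{v\psi(\mu)-2\},
$$
where
$$
\psi(\mu)=\psi_*-\frac{(\mu-\sqrt{2\rho})^2}{\mu},\qquad\psi_*=2(1+\rho-\sqrt{2\rho}).
$$
The function $\psi$ increases from $\psi(1)=1$ to its maximum $\psi_*$ at $\mu=\sqrt{2\rho}$.

Each step down from $v$ multiplies the weight by at most $e^{-nD(1/\rho)}$. Each step up from $\rho v$ multiplies it by at most $\rho^ae^{-nD(\rho)}$. Moreover $Q_c\ge-1$ for all $c$, and $Q_{v\mu}(V)\le\rho^2+2V^2$. Hence (3.2) gives
$$
|S^\circ_p-P(A)S_A|\le E[\rho^2+2V^2;\ A^c].\tag{4.5}
$$
The right side is exponentially small in $n$, uniformly in $v$.

[Part 2] Let $\rho=4$, $a\le1/20$ and $n\ge25$. The two step ratios are below $1.3\times10^{-7}$ and $10^{-17}$. So the right side of (4.5) is below $10^{-5}$, and $P(A)>0.99$. Since $v\mu\ge1/4$, the quantity $S_p^\circ$ has the sign of $v\psi-2$ whenever $|v\psi-2|\ge10^{-4}$.

With $r_*$ the value of $r$ at $\mu=\sqrt8$, the relevant constants are
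$$
\ell(4)=0.462098\ldots,\qquad\psi_*=4.343145\ldots,
$$
$$
1.00347<\ell(4)\psi_*/2<1.00348,\qquad 0.321<\log_4r_*<0.322 .
$$

If $n\ge100$, take $\mu=\sqrt8$. The corresponding $v$ in (4.4) lies in $[1/4,1]$, and $v\psi/2\ge1.00347\,(1-0.00322)>1.0002$. By Lemma 4.1 the estimator is not minimax.

Now let $25\le n\le50$. First suppose $2\le\mu\le\sqrt8$, and put $x=\sqrt8-\mu$. On this range $d\log r/d\mu=3/\{(\mu-1)(4-\mu)\}\le3/2$, so $\log_4r\ge0.321-1.083x$. Also $\mu\psi_*<12.29$. Using $\log(1+z)\le z$, we obtain
$$
\log\frac{v\psi}2\le0.00348+\frac{-0.271+1.083x}n-\frac{x^2}{12.29}\le0.00348-\frac{0.271}n+\frac{3.61}{n^2}.
$$
The last expression is convex in $1/n$, and it is below $-0.0004$ at $n=25$ and $n=50$. So $v\psi<2-10^{-4}$. The same holds for $\mu>\sqrt8$, because both $v$ and $\psi$ are then smaller than at $\mu=\sqrt8$.

For $\mu<2$ we have $\psi<\psi(2)=4$, and there are three cases.

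- If $v\le0.499$, then $v\psi<1.996$.
- If $0.499<v\le0.9$, then (4.4) gives $r<0.07$. So $\mu<1.2$, $\psi<2.14$ and $v\psi<1.93$.
- If $v>0.9$, then $r<e^{-30}$ and $v\psi<1.01$.

Thus $S_p^\circ<0$ everywhere, and the estimator is minimax.

[Part 3] For $\rho=\rho_S$, (1.2) gives $\ell(\rho)\psi_*=2$, and $\log_\rho r=a_S$ at $\mu=\sqrt{2\rho}$. If $a>a_S$, this value of $\mu$ gives $v\psi=2+2(a-a_S)/n$, with $v\in[1/\rho,1]$ for large $n$. By (4.5), $S_p^\circ$ is positive there for large $n$.

If $a<a_S$, fix $a'\in(a,a_S)$. When $\log_\rho r\ge a'$, (4.4) gives $v\psi\le2-2(a'-a)/n$. Otherwise $\psi\le(1-\delta)\psi_*$ for some $\delta>0$ not depending on $n$. If in addition $v\le(1+\delta)\ell(\rho)$, then $v\psi\le2(1-\delta^2)$. If instead $v>(1+\delta)\ell(\rho)$, then $r\le\rho^{a-n\delta}$, so $v\psi\le1+o(1)$ uniformly.

By (4.5), $S^\circ_p<0$ everywhere for large $n$. Lemma 4.1 completes the proof. ∎

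Theorem 3.1 does not give an explicit dimension from which its conclusions hold. It also leaves open the boundary cases $G=\rho_M$ and $G_0=\rho_S$, apart from the grids in Part 3 of Theorem 4.1, and it does not cover priors that violate A.1.

## References

Berger, J. O. (1976). Tail minimaxity in location vector problems and its applications. *Ann. Statist.* **4** 33–50.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* **37** 51–58.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Fourdrinier, D., Strawderman, W. E. and Wells, M. T. (1998). On the construction of Bayes minimax estimators. *Ann. Statist.* **26** 660–671.

Fourdrinier, D., Strawderman, W. E. and Wells, M. T. (2025). Constructing Bayes minimax estimators through integral transformations. arXiv:2505.07649.

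Gao, W. Y. and You, Z. (2026). Variance or standard deviation? Shell geometry and global-scale priors in high-dimensional shrinkage. arXiv:2606.23509.

Maruyama, Y. (1998). A unified and broadened class of admissible minimax estimators of a multivariate normal mean. *J. Multivariate Anal.* **64** 196–205.

Maruyama, Y. and Matsuda, T. (2023). Minimaxity under half-Cauchy type priors. arXiv:2308.09339.

Maruyama, Y. and Matsuda, T. (2024). Minimaxity under the half-Cauchy prior. arXiv:2406.08892.

Polson, N. G. and Scott, J. G. (2012). On the half-Cauchy prior for a global scale parameter. *Bayesian Anal.* **7** 887–902.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

Strawderman, W. E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.* **42** 385–388.

Strawderman, W. E. (1972). On the existence of proper Bayes minimax estimators of the mean of a multivariate normal distribution. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1** 51–55.
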